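# Rank-One Quadratic Objective Perturbation: Differential Privacy at the Price of the Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** Objective perturbation releases the minimizer of a randomly perturbed learning problem. Existing versions calibrate their noise to all $d$ coordinates of the gradient, so their guarantees for the LASSO degrade polynomially in $d$. We show that a random quadratic of rank one, the square of a randomly weighted $\ell_1$-norm, pays only for the nonzero coordinates of its output: noise of order $\sqrt k/\varepsilon$ protects every $k$-sparse output. The same perturbation forces the output to be sparse. This yields an $(\varepsilon,\delta)$-differentially private method for smooth convex losses on all of $\mathbb R^d$, with no assumption of bounded gradients, low-rank Hessians or a known solution norm. Up to logarithms, its excess risk scales as $\sqrt{k_{\mathcal D}}/\varepsilon$, where the effective dimension $k_{\mathcal D}$ is at most $(n\varepsilon)^{2/3}$ and at most the rank of the design. A lower bound matches this at every value of $k_{\mathcal D}$. A single solve attains the worst-case rate of private Frank–Wolfe, and $O(\log d)$ solves improve on it polynomially for correlated designs. We also obtain fast rates for sparse estimation under the compatibility condition alone.

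**Keywords.** Differential Privacy, Objective Perturbation, LASSO, Sparsity, Minimax Rates.

## 1. Introduction

High-dimensional models are commonly fitted by $\ell_1$-regularized Empirical Risk Minimization (ERM). Given a dataset $\mathcal D=\{z_i\}_{1\le i\le n}\in\mathcal X^n$, the problem is
$$
\min_{\theta\in\mathbb R^d}\Big\{\mathcal J(\theta;\mathcal D)=\mathcal L(\theta;\mathcal D)+\omega\|\theta\|_1\Big\},\qquad \mathcal L(\theta;\mathcal D)=\sum_{i=1}^n\ell(\theta;z_i),\tag{P}
$$
where $\ell$ is smooth and convex in $\theta$, and $\omega\ge0$. The dimension $d$ may be far larger than $n$, and each datapoint may affect every coordinate of the gradient. We ask whether such a problem can be made differentially private, at the optimal cost, by perturbing its objective and handing it to a non-private solver.

**Linear and Quadratic Objective Perturbation.** Linear Objective Perturbation (LOP) adds a random linear term and requires bounded gradients (Chaudhuri et al., 2011; Kifer et al., 2012). Cortild and Cartis (2026) removed this requirement with Quadratic Objective Perturbation (QOP), which adds a Wishart quadratic form. The noise in the gradient then grows with $\theta$ as fast as the influence of a datapoint does, so the risk depends on the norm of the solution and not on the size of the domain.

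Both analyses hide the whole gradient. For the LASSO with features in $[-1,1]^d$, the test problem of Cortild and Cartis, the resulting bounds on $\mathcal J$ are of order at least $d/\varepsilon$ and $d^2/\varepsilon$ at a solution of unit Euclidean norm. They are vacuous once $d\ge n$.

**Rank-One Objective Perturbation.** We draw positive weights $w_j^\pm$, set $\|\theta\|_w=\sum_j(w_j^+\theta_j^++w_j^-\theta_j^-)$, where $\theta^\pm$ are the positive and negative parts of $\theta$, and solve
$$
\theta_{\rm priv}=\operatorname*{argmin}_{\theta\in\mathbb R^d}\Big\{\mathcal J(\theta;\mathcal D)+a\|\theta\|_w+\frac{\sigma^2}{2}\|\theta\|_w^2+\frac\lambda2\|\theta\|_p^2\Big\}.\tag{P-Priv}
$$
Here $p$ is slightly larger than $1$, and the last term is small and deterministic. In the variables $(\theta^+,\theta^-)$, the random part is a quadratic perturbation with the rank-one matrix $ww^T$. We prove that its privacy cost is governed by the number of nonzero entries of $\theta_{\rm priv}$, and that this number is small.

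**Related Works.** Private Frank–Wolfe attains the worst-case optimal excess risk $\tilde O(n^{1/3}\varepsilon^{-2/3})$ on an $\ell_1$-ball of known radius (Talwar et al., 2014). Asi et al. (2021) treat the population risk, and Mangold et al. (2023) give a greedy coordinate method for unconstrained Lipschitz losses. These methods pay for every iteration. Analyses of LOP through Gaussian width (Talwar et al., 2014; Kumar and Deisenroth, 2019) and bounds in terms of the rank of the design (Song et al., 2021) use Euclidean Lipschitz constants, which are of order $\sqrt d$ here. Faster rates for sparse models are known under incoherence or eigenvalue conditions, with the sparsity level as an input (Kifer et al., 2012; Thakurta and Smith, 2013; Cai et al., 2020, 2021). Without privacy, correlated features are known to help LASSO prediction (Hebiri and Lederer, 2013).

Several of our ingredients have precedents. One-shot noise of order $\sqrt k$ suffices for top-$k$ selection (Durfee and Rogers, 2019; Qiao et al., 2021) and for spanning trees (Pagh et al., 2025). Our weights are exponentials of the Gumbel noise used in that literature. Randomly weighted LASSO penalties appear in Meinshausen and Bühlmann (2010). Computing the law of a LASSO solution from its optimality conditions goes back to Zhou (2014) and Tian Harris et al. (2016). Controlling a noise-dependent shift through the total mass of a density is in the spirit of Ramer (1974).

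**Contributions.**

1. We prove that (P-Priv) is private on $k$-sparse outputs with noise $\tilde O(\sqrt k/\varepsilon)$, for every design and without bounded gradients (Theorem 3.1).
2. We bound the support of $\theta_{\rm priv}$ by an effective dimension $k_{\mathcal D}$ of the dataset (Theorem 3.2).
3. We obtain excess risk $\tilde O\big(\sqrt{k_{\mathcal D}}\,(\Delta\|u\|_1+L\|u\|_1^2)/\varepsilon\big)$ against every $u\in\mathbb R^d$, without knowing $k_{\mathcal D}$ or $\|u\|_1$, together with a matching lower bound (Theorems 3.4 and 3.5). To our knowledge, this rate was not known for any private algorithm.
4. We show that the same mechanism attains fast rates for sparse estimation under the compatibility condition, without knowing the sparsity (Theorem 3.6).

**Structure.** Section 2 gives the assumptions. Section 3 states the mechanisms and their guarantees, with proof ideas. Section 4 discusses computation, and Section 5 compares with earlier mechanisms. Complete proofs are in the appendices.

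## 2. Assumptions and Preliminaries

### 2.1 Problem Assumptions

**Assumption 2.1 (Problem Assumptions).** There are public constants $L,\Delta>0$ and $\Gamma\in[0,2L]$ such that

- each $\ell(\cdot;z)$ is convex and twice continuously differentiable, and the diagonal entries of its Hessian are at most $L$;
- $\|\nabla\ell(\theta;z)-\nabla\ell(\theta;z')\|_\infty\le\Delta+\Gamma\|\theta\|_1$ for all $\theta\in\mathbb R^d$ and $z,z'\in\mathcal X$.

The first condition bounds every entry of the Hessian by $L$ in absolute value. The second therefore holds with $\Gamma=2L$ as soon as it holds at $\theta=0$. In particular, the conditions that Cortild and Cartis (2026) place on the losses, with reference point $0$, imply ours with the same constants.

For features in $[-1,1]^d$ and labels in $[-1,1]$, least squares has $(L,\Delta,\Gamma)=(1,2,2)$. Logistic regression has $(L,\Delta,\Gamma)=(1/4,2,0)$.

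**Definition 2.2 (Effective Dimension).** Let $\tau_m(\mathcal D)$ be the smallest $\tau$ such that, at every $\theta$,
$$\nabla^2\mathcal L(\theta;\mathcal D)=A+E\quad\text{for some }A,E\succeq0\text{ with }\operatorname{rank}A\le m,\ \max_jE_{jj}\le\tau .$$
The *effective dimension* $k_{\mathcal D}$ is the smallest integer $m\ge1$ with $\tau_m(\mathcal D)\le Lm^{3/2}/\varepsilon$.

Since $\tau_m\le nL$ and $\tau_d=0$, every dataset satisfies
$$k_{\mathcal D}\le k_{\max}:=\min\{d,\lceil(n\varepsilon)^{2/3}\rceil\}.$$
For least squares with design matrix $X$, take $A=X^T\Pi X$ for an orthogonal projection $\Pi$. This shows that $\tau_m\le\rho^2$ whenever all columns of $X$ lie within distance $\rho$ of some $m$-dimensional subspace. After rescaling the rows, the same holds for generalized linear losses with second derivative at most $1$. A design of rank $m\ge1$ thus has $k_{\mathcal D}\le m$. The subspace may depend on the data, and our mechanisms never estimate it.

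**Notation.** We write $\|\theta\|_0$ for the number of nonzero entries of $\theta$, and we drop $\mathcal D$ when it is clear. The symbol $O(\cdot)$ hides universal constants, and $\tilde O(\cdot)$ also hides logarithmic factors. Throughout, $0<\varepsilon\le1$ and $0<\delta\le1/20$.

### 2.2 Differential Privacy

We write $\mathcal D\sim\mathcal D'$ when the two datasets differ by the replacement of one datapoint. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-differentially private (DP) if
$$\mathbb P(\mathcal M(\mathcal D)\in A)\le e^\varepsilon\,\mathbb P(\mathcal M(\mathcal D')\in A)+\delta$$
for all $\mathcal D\sim\mathcal D'$ and all measurable $A$. We use two standard facts (Dwork and Roth, 2014). Privacy parameters add under adaptive composition. For datasets differing in $r$ datapoints, the inequality holds with parameters $(r\varepsilon,re^{r\varepsilon}\delta)$.

## 3. Rank-One Objective Perturbation: Privacy and Utility Guarantees

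Let $K$ be a sufficiently large universal constant, and set $\beta=K\log(2d/\delta)$. For a *sparsity budget* $k\ge\beta^3$, set
$$
p=1+\frac1\beta,\qquad\lambda=\frac{K\beta^2L}{\varepsilon},\qquad a=\frac{K^2\beta\sqrt{k\beta}\,\Delta}{\varepsilon},\qquad\sigma^2=\frac{K^2\big(\beta\sqrt{k\beta}\,\Gamma+\beta^3L\big)}{\varepsilon}.\tag{1}
$$

> **Mechanism ROP (Rank-One Objective Perturbation).**
> **Require:** privacy parameters $(\varepsilon,\delta)$ and a budget $k\ge\beta^3$.
> 1. Draw $2d$ independent Weibull weights, with $\mathbb P(w_j^\pm\ge s)=\exp(-s^\beta)$ for $s\ge0$.
> 2. **Release** the solution $\theta_{\rm priv}$ of (P-Priv), with the parameters (1).

The second mechanism searches for a budget that suits the dataset.

> **Mechanism A-ROP (Adaptive Rank-One Objective Perturbation).**
> **Require:** privacy parameters $(\varepsilon,\delta)$. Set $I=\lceil\log_2d\rceil+1$, and compute $\beta$ from $\delta/I$.
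> For $i=0,\dots,I-1$:
> 1. Compute $\theta_{\rm priv}$ as in ROP, with parameters $(\varepsilon/I,\delta/I)$, budget $k_i=2^i\beta^3$ and fresh weights.
> 2. Toss a fair coin. If it shows heads and $\|\theta_{\rm priv}\|_0\le k_i$, or if $i=I-1$, **release** $\theta_{\rm priv}$ and stop.

### 3.1 Privacy Analysis

**Theorem 3.1 (Privacy on Sparse Outputs).** *Under Assumption 2.1, let $\mathcal D\sim\mathcal D'$, and let $A\subset\{\theta:\|\theta\|_0\le k\}$ be measurable. Then Mechanism ROP satisfies*
$$\mathbb P(\theta_{\rm priv}(\mathcal D)\in A)\le e^\varepsilon\,\mathbb P(\theta_{\rm priv}(\mathcal D')\in A)+\delta .$$

*Proof Idea.* The full proof is in Appendix B. Bounding the log-likelihood ratio term by term would require noise of order $k/\varepsilon$. Advanced composition cannot reduce this to $\sqrt k/\varepsilon$, because the coordinates are determined simultaneously and each depends on all the others.

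We instead extrapolate the data. Let $p_t$ be the density of the output for the loss $(1-t)\mathcal L(\cdot;\mathcal D)+t\mathcal L(\cdot;\mathcal D')$. The term $\frac\lambda2\|\cdot\|_p^2$ keeps the problem convex down to $t=-2\beta/\varepsilon$, where one datapoint has a large negative multiplicity. At typical $k$-sparse points, $\log p_t$ is nearly affine in $t$ on this whole range. If $p_0>e^\varepsilon p_1$ at such a point, then $p_{-2\beta/\varepsilon}\ge e^\beta p_0$ there. Since $p_{-2\beta/\varepsilon}$ has total mass one, these points have probability at most $e^{-\beta}$. ∎

**Theorem 3.2 (Sparsity of the Output).** *Under Assumption 2.1, fix a dataset, an integer $m\ge0$ and a positive $\tau\ge\tau_m(\mathcal D)$. Write $\nu=a+\sigma^2\|\theta_{\rm priv}\|_w$. With probability at least $1-\delta$, all weights lie in $[1/2,2]$ and, for every $T\subset\{1,\dots,d\}$,*
$$
\|\theta_{\rm priv}\|_0\le\frac k2+5m+2|T|+64K\beta\tau\,\frac{\|(\theta_{\rm priv})_{T^c}\|_1}{\nu}.\tag{2}
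$$
*In particular, if $\Gamma=2L$ and $k\ge12k_{\mathcal D}$, then $\|\theta_{\rm priv}\|_0\le k$ with probability at least $1-\delta$.*

*Proof Idea.* The full proof is in Appendix C. We compare with a fictitious objective that has extra curvature near zero in each coordinate. Its gradient is almost unchanged, but its Hessian determinant is larger by a factor exponential in the number of small nonzero coordinates. Its output density also has mass one, so there cannot be many such coordinates. The large coordinates are counted by the $\ell_1$-norm. ∎

**Corollary 3.3 (Differential Privacy of the Mechanisms).** *Under Assumption 2.1, Mechanism A-ROP is $(\varepsilon,\delta)$-DP. Mechanism ROP with $\Gamma=2L$ and $k=\beta^3+12k_{\max}$ is $(\varepsilon,2\delta)$-DP.*

*Proof.* The second claim follows by combining the two theorems.

For the first, write $(\varepsilon',\delta')=(\varepsilon/I,\delta/I)$. By composition, it suffices to show that each round is $(\varepsilon',\delta')$-DP. The last round has $k_i\ge d$, so Theorem 3.1 applies to all its outputs. In an earlier round, sets of released vectors satisfy the privacy inequality with $(\varepsilon',\delta'/2)$. It remains to treat the event that nothing is released. Let $q$ and $q'$ be the probabilities that $\|\theta_{\rm priv}\|_0\le k_i$ under $\mathcal D$ and $\mathcal D'$. Theorem 3.1 gives $q\ge e^{-\varepsilon'}q'-\delta'$. Since $\sinh\varepsilon'\le e^{\varepsilon'}-1$,
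$$1-\frac q2\le e^{\varepsilon'}\Big(1-\frac{q'}2\Big)+\frac{\delta'}2.\qquad∎$$

### 3.2 Utility Analysis

Theorems 3.4 and 3.6 are proved in Appendix D, and Theorem 3.5 in Appendix E.

**Theorem 3.4 (Empirical Excess Risk Bound).** *Under Assumption 2.1 with $\Gamma=2L$, the output $\theta_{\rm final}$ of Mechanism A-ROP satisfies, for every dataset and every $u\in\mathbb R^d$,*
$$
\mathbb E[\mathcal J(\theta_{\rm final})]-\mathcal J(u)\le O\Big(\frac{\sqrt{k_{\mathcal D}}\,\log^4(d/\delta)}{\varepsilon}\Big)\big(\Delta\|u\|_1+L\|u\|_1^2\big).
$$
*The single solve of Mechanism ROP with $k=\beta^3+12k_{\max}$ satisfies*
$$
\mathbb E[\mathcal J(\theta_{\rm priv})]-\mathcal J(u)\le O\Big(\frac{\beta^{3/2}\min\{\sqrt d,(n\varepsilon)^{1/3}\}+\beta^3}{\varepsilon}\Big)\big(\Delta\|u\|_1+L\|u\|_1^2\big).
$$

To read these bounds, take $L$, $\Delta$ and $\|u\|_1$ of order one and divide by $n$. The average excess risk of A-ROP is then

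- $\tilde O((n\varepsilon)^{-2/3})$ for every design;
- $\tilde O((n\varepsilon)^{-(2+2\gamma)/(3+2\gamma)})$ if $\tau_m\le nL(1+m)^{-\gamma}$ for all $m$;
- $\tilde O(\sqrt m/(n\varepsilon))$ if the design has rank $m$.

**Theorem 3.5 (Lower Bound).** *There are universal constants $c,k_0>0$ with the following property. Let $\delta\le1/n$, let $L,R>0$, and let $k$ be an integer with $k_0\le k\le\min\{d,(n\varepsilon)^{2/3}\}$. There is a loss satisfying Assumption 2.1, with $\Gamma=2L$ and every $\Delta>0$, such that for $\omega=0$ every $(\varepsilon,\delta)$-DP mechanism $\mathcal M$ has*
$$\mathbb E[\mathcal J(\mathcal M(\mathcal D))]-\min\mathcal J\ge c\,LR^2\sqrt k/\varepsilon$$
*on some dataset with $\tau_0\le Lk^{3/2}/\varepsilon$, $\tau_k=0$, and a minimizer of $\ell_1$-norm at most $R$.*

These datasets have $k_{\mathcal D}\le k$. Theorem 3.4 is therefore optimal up to logarithmic factors, simultaneously over effective dimensions $k\ge k_0$ and radii $R\ge\Delta/L$.

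The next result concerns the estimation of a sparse parameter $u$. Its hypotheses are the usual deterministic ones for the non-private LASSO (Bühlmann and van de Geer, 2011), with cone constant $5$.

**Theorem 3.6 (Sparse Estimation under Compatibility).** *Under Assumption 2.1, let $u$ have support $T$ of size $s\ge1$, with $\|\nabla\mathcal L(u)\|_\infty\le\omega/2$. Write $Q(v)=\langle\nabla\mathcal L(u+v)-\nabla\mathcal L(u),v\rangle$. Suppose that, for some $0<\phi^2\le L$,*
$$Q(v)\ge n\phi^2\|v_T\|_1^2/s\quad\text{whenever}\quad\|v_{T^c}\|_1\le5\|v_T\|_1\ \text{ and }\ \|v\|_1\le6\|u\|_1 .$$
*Then, with probability at least $0.9$, the output of Mechanism A-ROP satisfies*
$$
Q(\theta_{\rm final}-u)=O\Big(\frac{s(\omega+\omega_{\rm priv})^2}{n\phi^2}\Big),\qquad\|\theta_{\rm final}-u\|_1=O\Big(\frac{s(\omega+\omega_{\rm priv})}{n\phi^2}\Big),
$$
*where*
$$\omega_{\rm priv}=\frac{\log^4(d/\delta)}{\varepsilon}\Big(\sqrt{sL/\phi^2}\,\big(\Delta+\Gamma\|u\|_1\big)+L\|u\|_1\Big).$$

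Setting $\omega_{\rm priv}=0$ recovers the classical non-private bounds. For logistic regression with $\|u\|_2$ and $\phi$ of order one, privacy adds $\tilde O(s^2/(n\varepsilon)^2)$ to $Q/n$. This is the order obtained by Cai et al. (2020) for the squared estimation error. Here the design is deterministic, no restricted upper eigenvalue is assumed, and the mechanism is given none of $s$, $\phi$ and $\|u\|_1$.

## 4. Algorithmic Considerations

Problem (P-Priv) is the sum of the smooth loss, the term $\frac\lambda2\|\cdot\|_p^2$, and the term $\omega\|\cdot\|_1+a\|\cdot\|_w+\frac{\sigma^2}2\|\cdot\|_w^2$. It therefore fits three-operator splitting (Davis and Yin, 2017). The proximal map of the last term is soft-thresholding at levels proportional to $\omega+\nu w_j^\pm$, with the scalar $\nu$ found by bisection.

Our theorems are stated for exact solutions. Inexact ones can be handled as in Iyengar et al. (2019). The function $\frac12\|\cdot\|_p^2$ is $(p-1)$-strongly convex in $\ell_p$ (Ball et al., 1994), so (P-Priv) is $\lambda/(2\beta)$-strongly convex in $\ell_1$. A bound on the objective gap thus guarantees an $\ell_1$-error of at most some $\rho$. Add independent Laplace noise of scale $\rho/\varepsilon$ to each coordinate. The resulting density is within a factor $e^{\pm\varepsilon}$ of the Laplace density centered at $\theta_{\rm priv}$, so an $(\varepsilon,\delta)$ guarantee becomes $(3\varepsilon,e^\varepsilon\delta)$.

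Mechanism A-ROP also needs the exact support. By the optimality conditions, a variable $\theta_j^\pm$ vanishes exactly when its weight is at least a certain threshold. This threshold is computed from the problem with that variable fixed at zero, so it is independent of the weight. The Weibull density is at most $\beta$. Computing these $2d$ thresholds to accuracy $\delta/(4d\beta)$ therefore identifies the support with probability at least $1-\delta$.

## 5. Comparison to Earlier Mechanisms

Table 1 specializes the guarantees to least squares with features in $[-1,1]^d$, labels in $[-1,1]$, and a solution in the unit $\ell_1$-ball. The QOP entry comes from its Euclidean smoothness constant $d$ and its Wishart mean, which exceeds $dI$.

**Table 1.** Guarantees on the excess of $\mathcal J$, up to logarithmic factors.

| Mechanism | Access to the data | Needs a radius or gradient bound | Guarantee |
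|---|---|---|---|
| LOP | one solve | yes | $d/\varepsilon$ |
| QOP | one solve | no | $d^2/\varepsilon$ at best |
| Private Frank–Wolfe | noise at every step | yes | $(n\varepsilon)^{1/3}/\varepsilon$ |
| ROP | one solve | no | $\min\{\sqrt d,(n\varepsilon)^{1/3}\}/\varepsilon$ |
| A-ROP | $O(\log d)$ solves | no | $\sqrt{k_{\mathcal D}}/\varepsilon$ |

In one respect LOP and QOP are more general. They allow any convex regularizer and constraint set, whereas we treat the unconstrained problem with an optional $\ell_1$ penalty.

## 6. Conclusion

A random quadratic of rank one makes smooth convex ERM private at a cost set by the support of the solution, and it also keeps that support small. The resulting rates are optimal up to logarithms. They adapt to the norm of the solution and to correlations in the design.

**Future Work.** We have not optimized the constant $K$ or the logarithmic factors, and practical use would require a sharper calibration. Analogues for group and nuclear norms, and for pure differential privacy, are not addressed here.

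## Appendix A. Auxiliary Results

In Appendices A–D, the letter $C$ denotes universal constants that do not depend on $K$. The constant $K$ is chosen last. Note that $\beta\ge K$.

Put $N=2d$, $B=[I_d,-I_d]$ and $w=(w^+,w^-)$. For $x\in\mathbb R_+^N$, define
$$
\Psi(x)=\tfrac\lambda2\|x\|_p^2,\qquad P_w(x)=a\,w^Tx+\tfrac{\sigma^2}2(w^Tx)^2,\qquad F_{\mathcal D}(x)=\mathcal L(Bx;\mathcal D)+\omega\mathbf 1^Tx+\Psi(x).
$$
If $x_j$ and $x_{d+j}$ are both positive, decreasing them equally lowers $F_{\mathcal D}+P_w$. The minimizer of $F_{\mathcal D}+P_w$ over $\mathbb R_+^N$ is therefore $(\theta_{\rm priv}^+,\theta_{\rm priv}^-)$. The lifted losses $\ell(B\,\cdot\,;z)$ satisfy Assumption 2.1 with the same constants, and they inherit the decompositions of Definition 2.2.

Set $\mu=\lambda/(2\beta)$. From (1), $\Gamma\le2L$ and $k\ge\beta^3$, we have
$$
\frac L\mu=\frac{2\varepsilon}{K\beta},\qquad\frac\lambda{\sigma^2}\le\frac1{K\beta},\qquad\frac{\sigma^2}\mu\le6K\sqrt{k\beta}.\tag{3}
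$$
We write $S=S(x)$ for the support of $x$, and $\nabla_S^2$ for the Hessian in the variables of $S$. The points with a given support form an *open face* of $\mathbb R^N_+$.

**Lemma A.1 (Curvature of $\Psi$).** *For $x\ne0$, we have $0\le\partial_j\Psi(x)\le\lambda\|x\|_1$ for all $j$. Moreover, $\nabla_S^2\Psi(x)$ is the sum of a positive semidefinite matrix of rank one and a positive diagonal matrix $V=V(x)$. For all vectors $y$ and all $E\succeq0$,*
$$y^TVy\ge\mu\|y\|_1^2,\qquad y^TV^{-1}y\le\|y\|_\infty^2/\mu,\qquad\operatorname{tr}(V^{-1}E)\le\max_jE_{jj}/\mu.$$

*Proof.* We have $\partial_j\Psi=\lambda\|x\|_p^{2-p}x_j^{p-1}\le\lambda\|x\|_p$. Differentiating again gives the decomposition, with $V_{jj}=\lambda(p-1)\|x\|_p^{2-p}x_j^{p-2}$. By Hölder's inequality,
$$\sum_{j\in S}x_j^{2-p}\le N^{2/\beta}\|x\|_p^{2-p}\le2\|x\|_p^{2-p}.$$
Hence $\operatorname{tr}V^{-1}\le1/\mu$. The three inequalities follow, the first by Cauchy–Schwarz. ∎

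**Lemma A.2 (Change of the Rank-One Term).** *If $H\succeq V/2$, then for all $g,g'\in\mathbb R^S$,*
$$\Big|\log\frac{\det(H+\sigma^2g'g'^T)}{\det(H+\sigma^2gg^T)}\Big|\le2\log\Big(1+\sigma\sqrt{2/\mu}\,\|g-g'\|_\infty\Big).$$

*Proof.* We have $\det(H+\sigma^2gg^T)=\det H\cdot(1+\sigma^2\|H^{-1/2}g\|_2^2)$. The function $\sqrt{1+s^2}$ is $1$-Lipschitz and at least $1$. Finally, $\|H^{-1/2}(g-g')\|_2\le\sqrt{2/\mu}\,\|g-g'\|_\infty$ by Lemma A.1. ∎

Call $F\colon\mathbb R_+^N\to\mathbb R$ *admissible* if it is $C^1$, its restriction to each open face is $C^2$, and $F-\Psi/2$ is convex. Such an $F$ is strongly convex and satisfies $\nabla_S^2F\succeq V/2$. Let $X_F(w)$ be the minimizer of $F+P_w$ over $\mathbb R_+^N$.

On the set $\Omega_F=\{x:\partial_jF(x)<0\text{ for all }j\in S(x)\}$, define $\nu\ge a$, $g\in\mathbb R^N$, $\Lambda$ and $\Phi$ by
$$
\nu(\nu-a)=-\sigma^2\langle\nabla F(x),x\rangle,\qquad g=-\frac{\nabla F(x)}\nu,\qquad\Lambda=\sum_{j=1}^N(g_j)_+^\beta,\tag{4}
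$$
$$
\Phi=\sum_{j\in S}\log(\beta g_j^{\beta-1})-\Lambda-(|S|-1)\log\nu-\log(2\nu-a).
$$
These quantities depend on $F$ only through $\nabla F(x)$, and they satisfy $\nu=a+\sigma^2g^Tx$. Densities are taken with respect to the sum of the Lebesgue measures on the open faces, with a unit mass at $0$.

**Lemma A.3 (Density of the Minimizer).** *If $F$ is admissible, then $X_F(w)$ has density*
$$p_F(x)=\det\big(\nabla_S^2F(x)+\sigma^2g_Sg_S^T\big)\,e^{\Phi}\quad\text{on }\Omega_F,$$
*and $p_F=0$ elsewhere. An empty determinant equals $1$.*

*Proof.* Put $\nu_w=a+\sigma^2w^Tx$. The optimality conditions at $x$ are $\partial_jF(x)+\nu_ww_j\ge0$ for all $j$, with equality on $S$. Multiplying by $x_j$ and summing shows that they force $\nu_w=\nu$. Conversely, $w_S=g_S$ implies $\nu_w=\nu$. Hence
$$
X_F(w)=x\iff x\in\Omega_F,\quad w_S=g_S(x),\quad w_j\ge g_j(x)\ \text{ for }j\notin S.\tag{5}
$$

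Fix $S$. On the part of $\Omega_F$ with support $S$, the map $x\mapsto g_S(x)$ is $C^1$. It is injective, because $x$ is the unique minimizer of $F+P_w$ on the closed face when $w_S=g_S(x)$. Differentiating the identity $\nabla_SF+(a+\sigma^2g_S^Tx_S)g_S=0$ gives
$$\nabla_S^2F+\sigma^2g_Sg_S^T=-(\nu I+\sigma^2g_Sx_S^T)\,Dg_S .$$
Also, $\det(\nu I+\sigma^2g_Sx_S^T)=\nu^{|S|-1}(2\nu-a)$. Now change variables from $w_S$ to $x_S$ in (5). Each $j\in S$ contributes the density $\beta g_j^{\beta-1}e^{-g_j^\beta}$, and each $j\notin S$ contributes the probability $e^{-(g_j)_+^\beta}$. ∎

Call $x\in\Omega_F$ *typical* for $F$ if
$$g_j\ge\tfrac12\ \text{ for }j\in S,\qquad g_j\le2\ \text{ for all }j,\qquad\Lambda\le2|S|+2\beta.$$
At a typical point,
$$\nu\ge a+\sigma^2\|x\|_1/2.\tag{6}$$

**Lemma A.4 (Typical Points).** *If $F$ is admissible, then with probability at least $1-\delta/2$ we have $w\in[1/2,2]^N$ and $X_F(w)$ is typical.*

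*Proof.* The weights leave $[1/2,2]^N$ with probability at most $N(2^{-\beta}+e^{-2^\beta})\le\delta/4$. When they do not, (5) gives the bounds on $g$.

Next, repeat the proof of Lemma A.3 for weights with survival function $e^{-s^\beta/2}$. The density becomes $2^{-|S|}e^{\Lambda/2}p_F$, and it integrates to one. Thus $\mathbb E[2^{-|S|}e^{\Lambda/2}]=1$ under the original weights. By Markov's inequality, $\Lambda>2|S|+2\beta$ has probability at most $e^{-\beta}\le\delta/4$. ∎

**Lemma A.5 (Perturbation of the Gradient).** *There is a universal $c_0>0$ with the following property. Let $x$ be typical for $F$, and let $\|y\|_\infty\le\eta\nu/\beta$ with $\eta\le c_0$. Compute $\nu(t)$, $g(t)$ and $\Phi(t)$ with $\nabla F(x)+ty$ in place of $\nabla F(x)$. For $|t|\le1$, these are well defined, $g_S(t)>0$, and*
$$\|g_S(t)-g_S(0)\|_\infty\le\frac{C\eta|t|}\beta,\qquad|\Phi'(t)|\le C\eta(|S|+\beta),\qquad|\Phi''(t)|\le C\eta^2(|S|+\beta).$$

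*Proof.* Write $\kappa=\eta/\beta$ and $q(t)=-\sigma^2\langle\nabla F(x)+ty,x\rangle$. By (6),
$$|q'|\le\kappa\nu(0)\sigma^2\|x\|_1\le2\kappa\,\nu(0)(\nu(0)-a)=2\kappa q(0).$$
So $q(t)\ge0$, and $\nu(t)=\frac12\big(a+\sqrt{a^2+4q(t)}\big)$ lies within a factor $1\pm2\kappa$ of $\nu(0)$. We have $(2\nu-a)\nu'=q'$, $(2\nu-a)\nu''=-2\nu'^2$ and $2\nu-a\ge\nu$. These give
$$|\nu'|\le C\kappa\nu,\qquad|\nu''|\le C\kappa^2\nu .$$
Differentiating $\nu(t)g_j(t)=\nu(0)g_j(0)-ty_j$ then gives
$$|g_j'|\le C\kappa(1+|g_j|),\qquad|g_j''|\le C\kappa^2(1+|g_j|).$$

We split the coordinates into two groups. If $g_j(0)\in[1/2,2]$, which covers all $j\in S$, then $|g_j(t)/g_j(0)-1|\le C\kappa|t|$. For small $c_0$, this yields $g_j(t)\in[1/4,3]$ and $g_j(t)^\beta\le2g_j(0)^\beta$. All other coordinates satisfy $g_j(t)\le0.6$. Therefore
$$\sum_j g_j(t)_+^{\beta-2}\le32\Lambda(0)+N(0.6)^{\beta-2}\le C(|S|+\beta).$$

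For $r\in\{1,2\}$, the $r$-th derivative of $g_j(t)_+^\beta$ is at most $C(\beta\kappa)^rg_j(t)_+^{\beta-2}$ in absolute value. Those of $(\beta-1)\log g_j$ for $j\in S$, of $\log\nu$, and of $\log(2\nu-a)$ are each at most $C(\beta\kappa)^r$. Summing, and using $\beta\kappa=\eta$, proves the lemma. ∎

## Appendix B. Privacy Analysis – Proof of Theorem 3.1

Let $\mathcal D'$ be obtained from $\mathcal D$ by replacing $z$ with $z'$. Set
$$h(x)=\ell(Bx;z')-\ell(Bx;z),\qquad F_t=F_{\mathcal D}+th,\qquad\alpha=2\beta/\varepsilon.$$
Then $F_0=F_{\mathcal D}$ and $F_1=F_{\mathcal D'}$.

**Part 1. The extrapolated problems are admissible.** We have $|y^T\nabla^2h\,y|\le L\|y\|_1^2$, and $\alpha L\le\mu/2$ by (3). By Lemma A.1, for $|t|\le\alpha$ the function $\Psi/2+th$ is convex in the interior of $\mathbb R^N_+$. By continuity it is convex on all of $\mathbb R^N_+$. So $F_t$ is admissible, and $p_t:=p_{F_t}$ is a probability density.

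**Part 2. The log-density is nearly affine.** Let $x$ be typical for $F_0$, with $|S|\le k$. By (1) and (6),
$$\|\nabla h(x)\|_\infty\le\Delta+\Gamma\|x\|_1\le\frac{\eta_0\nu}\beta,\qquad\text{where }\eta_0=\frac{2\varepsilon}{K^2\sqrt{k\beta}}.$$
Apply Lemma A.5 with $y=\alpha\nabla h(x)$ and $\eta=\alpha\eta_0\le4/K^2$. Rescale the parameter, so that $g(t)$ and $\Phi(t)$ now refer to $F_t$. For $|t|\le\alpha$, we obtain $x\in\Omega_{F_t}$ and
$$|\Phi(t)-\Phi(0)-t\Phi'(0)|\le C\eta_0^2k\alpha|t|\le\frac{C\varepsilon|t|}{K},\qquad\|g_S(t)-g_S(0)\|_\infty\le\frac{C\eta_0|t|}\beta .$$

We compare the determinants at $t$ and $0$ in two steps. First replace $g_S(t)$ by $g_S(0)$. By Lemma A.2 and (3), this changes the log-determinant by at most
$$C\sqrt K\,(k\beta)^{1/4}\,\eta_0|t|/\beta\le C\varepsilon|t|/K.$$
Next, consider $M_t=\nabla_S^2F_t+\sigma^2g_S(0)g_S(0)^T\succeq V/2$. The derivative of $\log\det M_t$ is $\operatorname{tr}(M_t^{-1}\nabla_S^2h)$. By Lemma A.1, this is a difference of two numbers in $[0,2L/\mu]$, so by (3) it is at most $4\varepsilon/K$ in absolute value.

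For large $K$, Lemma A.3 now gives
$$
\Big|\log\frac{p_t(x)}{p_0(x)}-t\Phi'(0)\Big|\le\frac{\varepsilon|t|}4\qquad\text{for }|t|\le\alpha.\tag{7}
$$

**Part 3. Large privacy loss is rare.** Let $\mathcal B$ be the set of typical $x$ with $|S|\le k$ and $p_0(x)>e^\varepsilon p_1(x)$. On $\mathcal B$, inequality (7) at $t=1$ gives $\Phi'(0)<-3\varepsilon/4$. At $t=-\alpha$ it then gives
$$p_{-\alpha}(x)\ge e^{\alpha\varepsilon/2}p_0(x)=e^\beta p_0(x).$$
Since $p_{-\alpha}$ integrates to one, $\mathcal B$ has $p_0$-mass at most $e^{-\beta}\le\delta/2$. Atypical points have $p_0$-mass at most $\delta/2$, by Lemma A.4. At all remaining points with $|S|\le k$, we have $p_0\le e^\varepsilon p_1$. Integrating over $\{(\theta^+,\theta^-):\theta\in A\}$ proves the theorem. ∎

## Appendix C. Sparsity Analysis – Proof of Theorem 3.2

Write $F=F_{\mathcal D}$.

**Part 1. The scale $\nu$ is nearly deterministic.** Let $w,w'\in[1/2,2]^N$ have minimizers $x,x'$ and scales $\nu,\nu'$. Put $s=w^Tx$ and $s'=w'^Tx'$. Optimality and the monotonicity of $\nabla F$ give $\langle\nu w-\nu'w',x'-x\rangle\ge0$. Hence
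$$\nu s\le\nu\,w^Tx'+\nu'w'^Tx\le4\nu s'+4\nu's.$$
If $\nu>8\nu'$, this gives $s\le8s'$, and so $\nu=a+\sigma^2s\le8\nu'$, a contradiction. Let $\bar\nu\ge a$ be the infimum of $\nu$ over such weights. Then $\nu\in[\bar\nu,8\bar\nu]$ whenever $w\in[1/2,2]^N$.

**Part 2. Adding curvature near zero.** Define
$$b=\frac{\bar\nu}{K\beta},\qquad\gamma=\frac b{4\tau},\qquad h(x)=\Psi(x)+b\sum_{j=1}^N\Big(x_j-\gamma\log\big(1+\tfrac{x_j}\gamma\big)\Big).$$
Each summand, including its factor $b$, is convex with slope in $[0,b]$. Its second derivative $b\gamma/(x_j+\gamma)^2$ is at least $\tau$ when $x_j\le\gamma$. In particular, $F+h$ is admissible.

Let $x\neq0$ be typical for $F$, with $\nu\ge\bar\nu$. By Lemma A.1, (3) and (6),
$$\|\nabla h(x)\|_\infty\le\lambda\|x\|_1+b\le\frac{3\nu}{K\beta}.$$
So Lemma A.5 applies with $\eta=3/K$. Passing from $F$ to $F+h$ changes $\Phi$ by at most $C(|S|+\beta)/K$. By Lemma A.2 and (3), the change in $g_S$ alters the log-determinant by at most $2\log(1+k)$.

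It remains to compare $M=\nabla_S^2F+\sigma^2g_Sg_S^T$ with $M+\nabla^2_Sh$. Let
$$S_0=\{j:0<x_j\le\gamma\},\qquad U=V+\tau\operatorname{diag}(\mathbf 1_{S_0}),$$
so that $\nabla_S^2h\succeq U$. By Definition 2.2 and Lemma A.1, we can write $M=E+V+A'$, where $E,A'\succeq0$, $\max_jE_{jj}\le\tau$ and $\operatorname{rank}A'\le m+2$.

The $S_0\times S_0$ block of $U^{-1/2}(E+V)U^{-1/2}$ is positive semidefinite, with diagonal entries at most $1$. At least $|S_0|/2$ of its eigenvalues are therefore at most $2$. Intersect the span of the corresponding eigenvectors with the kernel of $U^{-1/2}A'U^{-1/2}$. By the min–max principle, at least $|S_0|/2-m-2$ of the eigenvalues $\zeta_i>0$ of $U^{-1/2}MU^{-1/2}$ are at most $2$. Thus
$$\frac{\det(M+\nabla_S^2h)}{\det M}\ge\prod_i\Big(1+\frac1{\zeta_i}\Big)\ge\Big(\frac32\Big)^{|S_0|/2-m-2}.$$
For large $K$, these estimates combine to give
$$
\log\frac{p_{F+h}(x)}{p_F(x)}\ge\frac{|S_0|}5-\frac m2-1-2\log(1+k)-\frac{|S|+\beta}{10}.\tag{8}
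$$

**Part 3. Conclusion.** The density $p_{F+h}$ has mass one. By Markov's inequality, the left side of (8) at $x=X_F(w)$ exceeds $\beta$ with probability at most $e^{-\beta}\le\delta/2$. Together with Lemma A.4 and Part 1, this shows that with probability at least $1-\delta$,
$$|S_0|\le\tfrac12|S|+\tfrac52m+\tfrac{11}2\beta+5+10\log(1+k).$$
This also holds trivially when $x=0$. Since $k\ge\beta^3$ is large, rearranging gives
$$|S|\le2|S\setminus S_0|+5m+k/2 .$$
Every coordinate in $S\setminus S_0$ exceeds $\gamma\ge\nu/(32K\beta\tau)$. Hence, for every $T$,
$$|S\setminus S_0|\le|T|+32K\beta\tau\|(\theta_{\rm priv})_{T^c}\|_1/\nu.$$
This proves (2).

For the last claim, take $T=\emptyset$, $m=k_{\mathcal D}$ and $\tau=Lk_{\mathcal D}^{3/2}/\varepsilon$. When $\Gamma=2L$, (1) and (6) give
$$\frac{\|\theta_{\rm priv}\|_1}\nu\le\frac2{\sigma^2}\le\frac\varepsilon{K^2L\beta\sqrt k}.$$
The last term of (2) is then at most $64k_{\mathcal D}^{3/2}/(K\sqrt k)\le k_{\mathcal D}$. So $\|\theta_{\rm priv}\|_0\le k/2+6k_{\mathcal D}\le k$. ∎

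## Appendix D. Utility Analysis – Proofs of Theorems 3.4 and 3.6

### D.1 Excess Risk

The perturbation in (P-Priv) is nonnegative. Comparing $\theta_{\rm priv}$ with $u$ therefore gives
$$\mathcal J(\theta_{\rm priv})-\mathcal J(u)\le Y:=a\|u\|_w+\tfrac{\sigma^2}2\|u\|_w^2+\tfrac\lambda2\|u\|_1^2 .$$
Each weight satisfies $\mathbb E[w_j^\beta]=1$, so its first two moments are at most $1$. Using $\lambda\le\sigma^2$, we obtain
$$
\mathbb E[Y]\le a\|u\|_1+\sigma^2\|u\|_1^2\le\frac{3K^2\beta^{3/2}\sqrt k}\varepsilon\big(\Delta\|u\|_1+L\|u\|_1^2\big).\tag{9}
$$
This proves the claim for ROP.

For A-ROP, let $Y_i\ge0$ be the value of $Y$ in round $i$. It is independent of the event that round $i$ is reached. The expected excess risk is thus at most
$$\sum_i\mathbb P(\text{round }i\text{ is reached})\,\mathbb E[Y_i].$$
Let $i_*$ be the first round with $k_i\ge12k_{\mathcal D}$. It exists because $k_{I-1}\ge12d$. Replacing $\varepsilon$ by $\varepsilon/I$ can only decrease the effective dimension. By Theorem 3.2, each round $i\ge i_*$ therefore stops with probability at least $0.4$.

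The bound (9) grows by a factor $\sqrt2$ per round, and $0.6\sqrt2<1$. So the sum is at most a constant times the bound (9) in round $i_*$, with $\varepsilon/I$ in place of $\varepsilon$. Finally, $k_{i_*}\le\beta^3+24k_{\mathcal D}$, and both $I$ and $\beta$ are $O(\log(d/\delta))$. This proves Theorem 3.4. ∎

### D.2 Sparse Estimation

Fix a round, and work on the event of Theorem 3.2 with $m=0$ and $\tau=nL$. Write
$$\theta=\theta_{\rm priv},\qquad v=\theta-u,\qquad\xi=\nabla\mathcal L(\theta)-\nabla\mathcal L(u),\qquad\nu_u=a+\sigma^2\|u\|_1.$$

**Part 1. Error in one round.** By (3) and (6), $\lambda\|\theta\|_1\le\nu/2$. The optimality conditions and $\|\nabla\mathcal L(u)\|_\infty\le\omega/2$ then give, for every $j$,
$$|\xi_j|\le\tfrac52(\omega+\nu),\qquad\xi_j\theta_j\le-\tfrac12(\omega+\nu)|\theta_j| .$$
Since $Q(v)=\langle\xi,v\rangle$, it follows that
$$0\le Q(v)\le\tfrac12(\omega+\nu)\min\big\{5\|v_T\|_1-\|v_{T^c}\|_1,\ 5\|u\|_1-\|\theta\|_1\big\}.$$
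Thus $\|v_{T^c}\|_1\le5\|v_T\|_1$ and $\|\theta\|_1\le5\|u\|_1$. The latter implies $\|v\|_1\le6\|u\|_1$ and $\nu\le10\nu_u$. The compatibility condition applies to $v$ and yields
$$
\|v\|_1\le\frac{Cs(\omega+\nu_u)}{n\phi^2},\qquad Q(v)\le\frac{Cs(\omega+\nu_u)^2}{n\phi^2}.\tag{10}
$$

**Part 2. Sparsity in one round.** We have $\|\theta_{T^c}\|_1\le\min\{\|\theta\|_1,\|v\|_1\}$ and $\|u\|_1\le\|\theta\|_1+\|v\|_1$. With (6), these give
$$\|\theta_{T^c}\|_1\,\nu_u\le\|v\|_1\big(a+2\sigma^2\|\theta\|_1\big)\le4\nu\|v\|_1 .$$
Substituting this and (10) into (2), and using $\phi^2\le L$, we obtain
$$\|\theta\|_0\le\frac k2+CK\beta\,\frac{sL}{\phi^2}\Big(1+\frac\omega{\nu_u}\Big).$$
So the sparsity test passes if $\nu_u\ge\omega$ and $k\ge k_\circ:=4CK\beta sL/\phi^2$.

**Part 3. The stopping round.** Let $i_*$ be the first round satisfying both conditions, or the last round if there is none. The quantity $\nu_u$ is nondecreasing from round to round, and it grows by a factor of at most $\sqrt2$. Either $i_*=0$, or round $i_*-1$ has $\nu_u<\omega$ or $k<k_\circ$. By (1), with $\varepsilon/I$ in place of $\varepsilon$, we conclude that $\nu_u=O(\omega+\omega_{\rm priv})$ in all rounds up to $i_*+4$.

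The events of Theorem 3.2 hold in all rounds with probability at least $1-\delta$. On these events, the mechanism stops by round $i_*+4$ unless five specified coins show tails. Since $\delta+2^{-5}<0.1$, the bounds (10) prove Theorem 3.6. ∎

## Appendix E. Lower Bound – Proof of Theorem 3.5

We use a tracing argument, following Bun et al. (2014) and Dwork et al. (2015).

**Part 1. The instance.** Set
$$q=k-1,\qquad m=\lfloor2^{-10}q\rfloor,\qquad n_1=\lfloor q^{3/2}\rfloor,\qquad r=\lfloor1/\varepsilon\rfloor,$$
so that $rn_1\le n$. The losses depend only on the first $k$ coordinates $(t,v)\in\mathbb R\times\mathbb R^q$. The dataspace is $\{\pm1\}^q\cup\{0,\star\}$. With $c_1=rLn_1R/(4n)$, define
$$\ell(\theta;\star)=-c_1t,\qquad\ell(\theta;z)=-c_1t+\frac L4\Big(t^2+\|v\|_2^2+(\langle z,v\rangle-t)^2\Big)\quad\text{for }z\ne\star.$$
These losses are convex, their Hessians have diagonal entries at most $L$, and their gradients agree at $0$.

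Draw $z_1,\dots,z_m$ independently and uniformly from $\{\pm1\}^q$. The dataset contains $r$ copies of each $z_i$ and $r(n_1-m)$ copies of $0$. Its remaining entries equal $\star$. It satisfies $\tau_0\le rn_1L\le Lk^{3/2}/\varepsilon$ and $\tau_k=0$.

Let $Z$ be the matrix with rows $z_i$, and let $y=\sum_iz_i$. Then
$$\mathcal J=\frac{rL}4\Big(2n_1t^2-n_1Rt+n_1\|v\|_2^2+\|Zv\|_2^2-2t\langle y,v\rangle\Big).$$
With $G=(n_1I+Z^TZ)^{-1}$, the minimum is attained at
$$t_*=\frac{n_1R}{2(2n_1-y^TGy)},\qquad v_*=t_*Gy.$$
Since $y=Z^T\mathbf 1$, we have $0\le y^TGy\le m\le n_1$, and so $t_*\in[R/4,R/2]$. Moreover,
$$\mathcal J(\theta)-\min\mathcal J\ge\tfrac14rLn_1\|v-v_*\|_2^2.\tag{11}$$

**Part 2. A likely event.** Let $\mathcal E$ be the event that $\|Z\|_{\rm op}^2\le n_1/4$ and $mq/2\le\|y\|_2^2\le2mq$. We have $\mathbb E\|ZZ^T-qI\|_F^2\le m^2q$, so $\|Z\|^2_{\rm op}\le q+3m\sqrt q$ with probability at least $8/9$. Also, $\|y\|_2^2$ has mean $mq$ and variance at most $2m^2q$. Hence $\mathbb P(\mathcal E)\ge3/4$ when $k_0$ is large.

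Put $\bar v=t_*y/n_1$. On $\mathcal E$,
$$\|v_*-\bar v\|_2\le\tfrac14\|\bar v\|_2,\qquad\|v_*\|_1\le\sqrt q\,\|\bar v\|_2\le R/2.$$
In particular, there is a minimizer of $\ell_1$-norm at most $R$.

**Part 3. A private output cannot align with $y$.** Let $v$ be the corresponding block of $\mathcal M(\mathcal D)$. Set $\hat v=v/\|v\|_2$, with $\hat v=0$ if $v=0$. Let $\hat v^{(i)}$ be the same quantity when all copies of $z_i$ are replaced by $0$. It is independent of $z_i$, so $\mathbb E|\langle\hat v^{(i)},z_i\rangle|\le1$.

Group privacy with parameters $(1,e\delta/\varepsilon)$ gives
$$\mathbb E\langle\hat v,z_i\rangle_+\le e+e\delta\sqrt q/\varepsilon\le4,$$
where we used $\delta\le1/n$ and $k_0\le k\le(n\varepsilon)^{2/3}$. Summing over $i$ and applying Markov's inequality,
$$\mathbb P\Big(\langle\hat v,y\rangle\ge\tfrac12\sqrt{mq}\Big)\le8\sqrt{m/q}\le\tfrac14.$$

On $\mathcal E$, the inequality $\|v-v_*\|_2\le\frac14\|\bar v\|_2$ implies $\|v-\bar v\|_2\le\frac12\|\bar v\|_2$. This in turn implies $\langle\hat v,y\rangle\ge\frac{\sqrt3}2\|y\|_2\ge\frac12\sqrt{mq}$. So, with probability at least $1/2$, the event $\mathcal E$ holds and $\|v-v_*\|_2>\frac14\|\bar v\|_2$. By (11), the excess risk is then at least
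$$\frac{rL\,t_*^2\|y\|_2^2}{64\,n_1}\ge\frac{2c\,LR^2\sqrt k}{\varepsilon}$$
for a universal $c>0$. Averaging over the datasets in $\mathcal E$ proves the theorem. ∎
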